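\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\SNR}{{\tt SNR}}
\newcommand{\INR}{{\tt INR}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Cf}{C_{\rm full}}
\newcommand{\Cn}{C_{\rm non}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\fw}{\rightarrow}
\newcommand{\bw}{\leftarrow}

\begin{document}
\title{On Zero Gaps for the Two-way Gaussian Interference Channel in Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the symmetric two-way Gaussian interference channel with strong interference, non-adaptive coding is known to be within one bit per user of the fully adaptive sum capacity. We ask when this gap is exactly zero. For $\INR\ge 18\,\SNR$ we answer the question at every $\SNR$ and for all channel phases. The gap is zero if and only if the interference is very strong or the channel matrices of both directions have orthogonal columns. The converse is a new outer bound under full adaptation, which weighs what feedback gains in one direction against what it costs in the other. On the achievability side, if $\SNR\ge(1+\sqrt5)/2$ and at least one matrix is not orthogonal, adaptation strictly increases the sum capacity throughout $\SNR\le\INR<\SNR(1+\SNR)$. Finally, for arbitrary nonzero gains with strong interference and unequal received powers in each direction, the gap is zero if and only if the interference is very strong in both directions.
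\end{abstract}

\section{Introduction}

A node in a two-way network may adapt what it sends to what it has heard \cite{Shannon}. On the point-to-point Gaussian two-way channel this ability is worthless: two one-way codes achieve capacity \cite{Han}. Whether the same holds when two such links interfere is less clear. Feedback can help an interference channel (IC), but here it has to travel over a reverse channel that is already full of data. Adaptation increases the total rate only if the feedback earns more than the data it displaces.

\subsection{Previous work on the two-way interference channel}

Cheng and Devroye \cite{CD1,CD2} introduced the two-way Gaussian IC in their search for networks in which adaptation is useless. For the symmetric channel in strong but not very strong interference, they showed that non-adaptive coding is within one bit per user of any fully adaptive scheme. In very strong interference they found the exact capacity region when only two nodes adapt. Suh, Wang and Tse \cite{SWT} and Suh, Cho and Tse \cite{SCT} studied the linear deterministic model. There, interaction can give large gains when the two directions differ, but it does not raise the sum capacity when they are identical. Neither a constant gap nor a deterministic model can decide whether adaptation is useless on the Gaussian channel itself.

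\subsection{Contributions}

We compare the sum capacities with and without adaptation exactly, under strong interference.
\begin{itemize}
\item For the symmetric channel we prove a {\bf new outer bound under full adaptation} (Theorem \ref{thm:outer}). It holds for all phases when $\INR\ge130\,\SNR$. For orthogonal channel matrices it holds when $\INR\ge18\,\SNR$, and it then gives the exact sum capacity up to the very strong interference threshold.
\item For the symmetric channel with a non-orthogonal matrix and $\SNR\ge(1+\sqrt5)/2$ (about 2.1 dB), {\bf adaptation strictly helps} in the whole strong but not very strong regime (Theorem \ref{thm:sym}). If neither matrix is orthogonal, all four users gain at once.
\item Together with a cut-set bound, these results give a {\bf necessary and sufficient condition} for a zero gap on all symmetric channels with $\INR\ge18\,\SNR$ (Theorem \ref{thm:main}). We also give such a condition for almost all asymmetric channels with strong interference (Theorem \ref{thm:generic}).
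\end{itemize}
The answer therefore depends on the phases of the gains, which play no role in the non-adaptive capacity. The positive gains that we construct may be very small, and we do not estimate their size. Table \ref{table} lists the cases that remain open.

\subsection{Related Work}

Adaptation is known to be useless for certain discrete additive two-way networks \cite{CD2,SAL}. Perfect, noisy and rate-limited feedback have been studied for the Gaussian multiple access channel (MAC) \cite{Ozarow,LW,SS}, and perfect and rate-limited feedback for the IC \cite{ST,VSA}. In those models the feedback displaces no data.

Our converse starts from the degradedness argument for strong interference \cite{Sato,HK}, which fails under feedback. We bound the failure by a transportation inequality. Transportation and reverse hypercontractive inequalities have been used in converses for interference and relay channels \cite{PW,LO,BWO}, and our genie signals are auxiliary receivers in the sense of \cite{GN}.

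Our schemes use an observation of Noorzad, Effros and Langberg \cite{NEL}: choosing among codeword pairs at rate $r$ creates correlation of order $\sqrt r$. In their model the choice is made by a facilitator with access to both messages. Here a receiver must make it, while learning almost nothing about the signal that it is about to receive. We also borrow the sign reversal of \cite{Ozarow} and the linear codes of K\"orner and Marton \cite{KM}. Revealing a sum while hiding its terms is the aim of secure compute-and-forward \cite{VKT}. We need a version that loses no sum-rate at either of two receivers.

\section{Channel Model}

We use the model and node labels of \cite{CD1}. The messages $M=(M_{12},M_{21},M_{34},M_{43})$ are independent and uniform, and $M_{jk}$ goes from node $j$ to node $k$ at rate $R_{jk}$. After each node subtracts its own signal,
\[
\begin{pmatrix}Y_2\\Y_4\end{pmatrix}=\underbrace{\begin{pmatrix}g_{12}&g_{32}\\g_{14}&g_{34}\end{pmatrix}}_{H_\fw}\begin{pmatrix}X_1\\X_3\end{pmatrix}+\begin{pmatrix}Z_2\\Z_4\end{pmatrix},\qquad
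\begin{pmatrix}Y_1\\Y_3\end{pmatrix}=\underbrace{\begin{pmatrix}g_{21}&g_{41}\\g_{23}&g_{43}\end{pmatrix}}_{H_\bw}\begin{pmatrix}X_2\\X_4\end{pmatrix}+\begin{pmatrix}Z_1\\Z_3\end{pmatrix}.
\]
The eight complex gains are nonzero, the noises are i.i.d.\ $\CN(0,1)$, and $\frac1n\sum_{i=1}^n E|X_{j,i}|^2\le1$. We write $|g_{jk}|^2$ as $\SNR_{jk}$ on direct links and as $\INR_{jk}$ on cross links. Logarithms are natural, and $\langle u,v\rangle=\sum_iu_iv_i^*$.

Under {\it full adaptation}, $X_{j,i}$ is a function of node $j$'s message and $Y_j^{i-1}$. In a {\it non-adaptive} code it is a function of the message alone. Each node decodes from its outputs and its own message. Let $\Cf$ and $\Cn$ be the suprema of $R_{12}+R_{21}+R_{34}+R_{43}$ achievable with vanishing average error in the two cases. The {\it gap} is $\Cf-\Cn$.

The {\it received powers} in the $\fw$ direction are $N_2=1+\SNR_{12}+\INR_{32}$ and $N_4=1+\SNR_{34}+\INR_{14}$. This direction is {\it strong} if $\INR_{14}\ge\SNR_{12}$ and $\INR_{32}\ge\SNR_{34}$. It is {\it very strong} if $\min(N_2,N_4)\ge(1+\SNR_{12})(1+\SNR_{34})$. In strong interference its one-way sum capacity is \cite{Sato,HK}
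\begin{equation}
C_\fw=\min\{\log N_2,\ \log N_4,\ \log(1+\SNR_{12})+\log(1+\SNR_{34})\}.\label{sato}
\end{equation}
This is achieved with both rates positive and with both receivers decoding both messages. Define $N_1$, $N_3$ and $C_\bw$ likewise. If both directions are strong, $\Cn=C_\fw+C_\bw$.

{\it Symmetric channels.} The channel is symmetric if all direct links have the same $\SNR$ and all cross links have the same $\INR$. The phases are arbitrary. Then every $N_k$ equals $N=1+\SNR+\INR$, and very strong means $\INR\ge\SNR(1+\SNR)$. Define
\begin{equation}
\chi_\fw=\frac{|g_{12}^*g_{32}+g_{14}^*g_{34}|}{2\sqrt{\SNR\,\INR}}\in[0,1],\qquad\text{so that}\qquad
\|H_\fw\|^2=\SNR+\INR+2\chi_\fw\sqrt{\SNR\,\INR},\label{chi}
\end{equation}
where $\|H\|$ is the spectral norm. Define $\chi_\bw$ likewise, and put $\chi=\max(\chi_\fw,\chi_\bw)$. Thus $\chi=0$ means that both matrices have orthogonal columns. For real gains, $\chi_\fw$ is $1$ or $0$ according as $g_{12}g_{32}g_{14}g_{34}$ is positive or negative.

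\section{Outer bounds}

Without adaptation, node 2 can decode $M_{34}$ because it can simulate node 4's output with the right marginal law. With adaptation, the joint law of the two noises matters. We show that it matters only to the extent that information about these noises is fed back, and that feeding it back costs rate.

Fix a symmetric channel with $\alpha:=\sqrt{\SNR/\INR}<1$, and a reliable sequence of fully adaptive codes. We write $\epsilon_n$ for terms that tend to zero.

{\it Genie signals.} We realize the $\fw$ noise in stages. Let $\lambda=2\|H_\fw\|^2$. At each time, let $V_j$ be $X_j$ plus $\CN(0,1/\lambda)$ noise for $j=1,3$. Let $\Xi\sim\CN(0,\frac12\mathrm{Id}-H_\fw H_\fw^*/\lambda)$ and $Z_2'',Z_4''\sim\CN(0,\frac12)$, with all these noises independent. Set
\[
(Y_2,Y_4)^T=H_\fw(V_1,V_3)^T+\Xi+(Z_2'',Z_4'')^T,\qquad G_\fw=(V_1,V_3,\Xi).
\]
This is the original channel, with $Z_k=Z_k'+Z_k''$ and $Z_2',Z_4',Z_2'',Z_4''$ i.i.d.\ $\CN(0,\frac12)$. Construct $G_\bw$, which contains $V_2$ and $V_4$, in the same way. Define
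\[
\Omega=(M,G_\bw^n,Y_1^n,Y_3^n),\qquad \bar\Omega=(M,G_\fw^n,Y_2^n,Y_4^n),
\]
\[
e_k=I(Z_k^n;\Omega)\quad(k=2,4),\qquad e_k=I(Z_k^n;\bar\Omega)\quad(k=1,3).
\]
So $e_k$ measures how much of node $k$'s noise reaches the opposite side. Node 2 will be given $K=(M_{12},M_{21},M_{43})$ and, causally, $B_i=(G_{\bw,i},Y_{1,i})$. The first lemma gives the cost of feeding noise back.

\begin{lemma}\label{lem:cost}
With $\kappa_\fw=\INR/(4\|H_\fw\|^2)$,
\[
\sum_{i=1}^n\big[h(Y_{2,i}|M,B^{i-1},Y_2^{i-1})-\log\pi e\big]\ge\kappa_\fw e_3.
\]
In particular $e_3$, and likewise every $e_k$, is finite.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal F_i=(M,G_\fw^i,G_\bw^i,Y_1^i,Y_2^i,Y_4^i)$. For independent $Z\sim\CN(0,1)$, put
\[
\psi_i(s)=I(X_{3,i};\sqrt s X_{3,i}+Z\,|\,\mathcal F_{i-1}).
\]
This function is concave in $s$ \cite{GSV} and vanishes at $0$. Since $\mathcal F_{i-1}$ determines $X_{1,i}$, conditioning on it shows that the $i$th summand in the lemma is at least $\psi_i(\INR)\ge(\INR/\lambda)\psi_i(\lambda)$.

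The input $X_{3,i}$ is a function of $\mathcal F_{i-1}$ and $(Z_3'')^{i-1}$. Apart from $V_{3,i}$, the variables added to $\mathcal F$ at time $i$ are functions of $\mathcal F_{i-1}$, $V_{3,i}$ and fresh noise independent of $(Z_3'')^n$. Also, $\mathcal F_n$ determines $\bar\Omega$ and $(Z_3')^n$. Dropping the superscript $n$ on the noises, the chain rule gives
\[
\sum_i\psi_i(\lambda)=I(Z_3'';\mathcal F_n)\ge I(Z_3'';\bar\Omega|Z_3')=I(Z_3',Z_3'';\bar\Omega)-I(Z_3';\bar\Omega).
\]
Now $(Z_3',Z_3'')-Z_3-\bar\Omega$ is a Markov chain, so the first term on the right is $e_3$. The two halves of $Z_3$ are independent and interchangeable, so $2I(Z_3';\bar\Omega)=I(Z_3';\bar\Omega)+I(Z_3'';\bar\Omega)\le e_3$. Hence $\sum_i\psi_i(\lambda)\ge e_3/2$.
\end{IEEEproof}

For $|a|<1$, let $P_a$ be the law of $(\Omega,Y_2^n,Y_4^n)$ when the same code is run with correlated $\fw$ noises, $Z_4=aZ_2+\CN(0,1-|a|^2)$. The true law is $P_0$, and the code need not be reliable under $P_a$. Call a law {\it admissible} if it gives each of $(\Omega,Y_2^n)$ and $(\Omega,Y_4^n)$ its true distribution. From now on let
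\[
a=g_{34}/g_{32},\qquad a'=(g_{12}/g_{14})^*,\qquad\text{so that}\qquad |a|=|a'|=\alpha,\quad |a+a'|=2\alpha\chi_\fw .
\]

\begin{lemma}\label{lem:couple}
There are admissible laws $\hat P_a$ and $\hat P_{a'}$ with
\[
D(\hat P_a\|P_a)+D(\hat P_{a'}\|P_{a'})\le\eta_\fw(e_2+e_4),\qquad \eta_\fw=\frac{2\alpha(2\alpha+\chi_\fw)}{1-\alpha^2}.
\]
\end{lemma}
\begin{IEEEproof}
Since $\Omega$ determines $X_1^n$ and $X_3^n$, we may use $(Z_2^n,Z_4^n)$ in place of $(Y_2^n,Y_4^n)$. Under $P_0$, the only factors of the joint density that involve these variables are their two Gaussian densities, $\prod_ip(v_{2,i}|x_{2,i})$, and $\prod_ip(v_{4,i}|x_{4,i})$. So $Z_2^n$ and $Z_4^n$ are independent given $\Omega$. Passing to $P_a$ changes only the Gaussian factor, and
\[
\log\frac{dP_0}{dP_a}=n\log(1-\alpha^2)+q_a(Z_2^n,Z_4^n),\qquad
q_a(u,v)=\frac{\alpha^2(\|u\|^2+\|v\|^2)-2\re\langle au,v\rangle}{1-\alpha^2}.
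\]

Talagrand's inequality \cite{Talagrand} says that a law $\mu$ on $\mathbb C^n$ is the law of $\tilde Z+\delta(\tilde Z)$, where $\tilde Z\sim\CN(0,\mathrm{Id})$ and $E\|\delta\|^2\le D(\mu\|\CN(0,\mathrm{Id}))$. The map may be built from conditional quantiles, so it depends measurably on $\mu$. Apply this to the law of $Z_k^n$ given $\Omega$. We get maps $\delta_k$, depending on $\Omega$, such that $w_k=E[\|\delta_k\|^2|\Omega]$ satisfies $Ew_k\le e_k$.

To define $\hat P_a$, draw $\Omega$ from its true law. Independently, draw standard Gaussian vectors $\tilde Z_2$ and $\tilde Z_4=a\tilde Z_2+\CN(0,(1-\alpha^2)\mathrm{Id})$. Set $Z_k^n=\tilde Z_k+\delta_k(\tilde Z_k)$. This law is admissible, and under it
\[
D(\hat P_a\|P_0)=I(Z_2^n;Z_4^n|\Omega)\le I(\tilde Z_2;\tilde Z_4)=-n\log(1-\alpha^2).
\]
Therefore $D(\hat P_a\|P_a)\le Eq_a(Z_2^n,Z_4^n)$. Expand this quadratic form. We have $Eq_a(\tilde Z_2,\tilde Z_4)=0$. The terms that mix $\tilde Z$ with $\delta$ cancel, because $E[\tilde Z_4|\tilde Z_2]=a\tilde Z_2$ and $E[\tilde Z_2|\tilde Z_4]=a^*\tilde Z_4$. Thus $D(\hat P_a\|P_a)\le Eq_a(\delta_2,\delta_4)$.

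The maximal correlation of $\tilde Z_2$ and $\tilde Z_4$ is $\alpha$ \cite{Gebelein}. So, given $\Omega$, the mean of $\langle\delta_2,\delta_4\rangle$ is within $\alpha\sqrt{w_2w_4}$ of $\langle E[\delta_2|\Omega],E[\delta_4|\Omega]\rangle$. The latter does not depend on $a$ and has modulus at most $\sqrt{w_2w_4}$. Construct $\hat P_{a'}$ from the same maps. The sum of the two divergences is then at most
\[
\frac{1}{1-\alpha^2}\,E\Big[2\alpha^2(w_2+w_4)+\big(2|a+a'|+4\alpha^2\big)\sqrt{w_2w_4}\Big].
\]
The inequality $2\sqrt{w_2w_4}\le w_2+w_4$ completes the proof.
\end{IEEEproof}

The third lemma replaces the statement that node 2 decodes the interference.

\begin{lemma}\label{lem:decode}
For every admissible $\hat P$,
\[
\sum_{i=1}^nI(M_{34};Y_{2,i}|K,B^{i-1},Y_2^{i-1})\ge n(R_{34}-\epsilon_n)-D(\hat P\|P_a).
\]
\end{lemma}
\begin{IEEEproof}
By the chain rule, $nR_{34}$ minus the left side equals
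\[
\sum_iI(M_{34};B_i|K,B^{i-1},Y_2^i)+H(M_{34}|K,B^n,Y_2^n).
\]
This depends only on the law of $(\Omega,Y_2^n)$, so we may evaluate it under $\hat P$. Fano's inequality for node 4 also holds under $\hat P$, since $(M,Y_4^n)$ has its true law. So the expression is at most
\begin{equation}
\sum_iI_{\hat P}(M_{34};B_i|K,B^{i-1},Y_2^i)+I_{\hat P}(M_{34};Y_4^n|K,B^n,Y_2^n)+n\epsilon_n.\label{deficit}
\end{equation}

Under $P_a$ we have $Y_4=aY_2+(g_{14}-ag_{12})X_1+\CN(0,1-\alpha^2)$. Given $M$, the joint law is therefore the product over $i$ of the kernels
\[
\big[p(y_{4,i}|y_{2,i},x_{1,i})\,p(b_i|x_{2,i},x_{4,i})\big]\cdot\big[p(y_{2,i}|x_{1,i},x_{3,i})\,p(y_{3,i}|b_i)\big].
\]
The first bracket involves neither $M_{34}$ nor $Y_3^n$, and the second does not involve $Y_4^n$. Hence, under $P_a$, the law of $Y_4^n$ given $(M,B^n,Y_2^n)$ does not depend on $M_{34}$. Truncating the product shows the same for $Y_4^{i-1}$ given $(M,B^{i-1},Y_2^i)$. It then holds for $B_i$ given $(M,B^{i-1},Y_2^i)$, because $B_i$ is generated from $K$, $Y_2^{i-1}$, $Y_4^{i-1}$ and fresh noise.

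Expand the divergence between the marginals of $\hat P$ and $P_a$ in the order $M,Y_{2,1},B_1,\dots,Y_{2,n},B_n,Y_4^n$. For any kernel $Q_{U|V}$ we have $E\,D(\hat P_{U|V,M_{34}}\|Q_{U|V})\ge I_{\hat P}(M_{34};U|V)$. So the terms for $B_i$ and $Y_4^n$ dominate the mutual informations in \eqref{deficit}, and the remaining terms are nonnegative.
\end{IEEEproof}

\begin{theorem}\label{thm:outer}
{\it Outer bound: spectral norms.} Suppose that a symmetric channel satisfies
\begin{equation}
8\alpha(2\alpha+\chi)(1+2\alpha\chi+\alpha^2)\le1-\alpha^2,\qquad\alpha=\sqrt{\SNR/\INR}.\label{cond}
\end{equation}
This holds if $\INR\ge130\,\SNR$, and also if $\chi=0$ and $\INR\ge18\,\SNR$. Then
\begin{equation}
\Cf\le\log(1+\|H_\fw\|^2)+\log(1+\|H_\bw\|^2).\label{outer}
\end{equation}
\end{theorem}
\begin{IEEEproof}
We have
\begin{align*}
h(Y_2^n)&\ge I(M_{12};Y_2^n|M_{21})+h(Y_2^n|K)\\
&\overset{(a)}{\ge}n(R_{12}-\epsilon_n)+\sum_i\big[I(M_{34};Y_{2,i}|K,B^{i-1},Y_2^{i-1})+h(Y_{2,i}|M,B^{i-1},Y_2^{i-1})\big]\\
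&\overset{(b)}{\ge}n(R_{12}+R_{34}-2\epsilon_n)+n\log\pi e+\kappa_\fw e_3-D(\hat P_a\|P_a).
\end{align*}
Step (a) uses Fano's inequality and conditions on $B^{i-1}$. Step (b) uses Lemmas \ref{lem:cost} and \ref{lem:decode}.

Exchanging the two pairs of nodes gives the same bound on $h(Y_4^n)$, with $e_1$ and $a'$ in place of $e_3$ and $a$. Indeed, $Z_2=(g_{12}/g_{14})Z_4+\CN(0,1-\alpha^2)$ describes the noise law of $P_{a'}$. The power constraints give $h(Y_2^n)+h(Y_4^n)\le2n\log\pi e(1+\|H_\fw\|^2)$. By Lemma \ref{lem:couple},
\[
2n(R_{12}+R_{34}-2\epsilon_n)\le2n\log(1+\|H_\fw\|^2)+\eta_\fw(e_2+e_4)-\kappa_\fw(e_1+e_3).
\]
The same argument in the other direction gives
\[
2n(R_{21}+R_{43}-2\epsilon_n)\le2n\log(1+\|H_\bw\|^2)+\eta_\bw(e_1+e_3)-\kappa_\bw(e_2+e_4).
\]
By \eqref{chi}, $\kappa_\fw=1/(4(1+2\alpha\chi_\fw+\alpha^2))$, and similarly for $\kappa_\bw$. So \eqref{cond} implies $\eta_\fw\le\kappa_\bw$ and $\eta_\bw\le\kappa_\fw$. Adding the two inequalities proves \eqref{outer}.

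The left side of \eqref{cond} increases with $\alpha$ and $\chi$, while the right side decreases with $\alpha$. At $(\alpha^2,\chi)=(1/18,0)$ the two sides are $304/324$ and $306/324$. At $(1/130,1)$ the left side is below $0.98$ and the right side is above $0.99$.
\end{IEEEproof}

\begin{remark}
The fully adaptive bound of \cite{CD1} on the rate per user is
\[
\tfrac12\log\big(1+\SNR+\INR+2\sqrt{\SNR\,\INR}\big)+\tfrac12\log\big(1+\tfrac{\SNR}{1+\INR}\big).
\]
When the four rates are equal and \eqref{cond} holds, \eqref{outer} removes the second term and multiplies the square root by $\chi$.
\end{remark}

We also need a cut-set bound, whose deterministic form appears in \cite{SCT}.

\begin{lemma}\label{lem:cut}
If both directions are very strong, then $\Cf=\Cn$.
\end{lemma}
\begin{IEEEproof}
The cut between $\{1,4\}$ and $\{2,3\}$ gives, for some joint input law,
\[
R_{12}+R_{43}\le I(X_1,X_4;Y_2,Y_3|X_2,X_3)\le\log(1+\SNR_{12})+\log(1+\SNR_{43}).
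\]
Likewise $R_{21}+R_{34}\le\log(1+\SNR_{21})+\log(1+\SNR_{34})$. By \eqref{sato}, these two bounds add up to $\Cn$.
\end{IEEEproof}

\section{Zero and positive gaps}

In this section both directions are strong. We first give a test for a positive gap. We then apply it to channels with unequal received powers and to symmetric channels.

\subsection{Trading feedback for rate}

A {\it block} is a two-phase use of the $\fw$ direction with total length $\ell$ and finite expected energy. Node $j\in\{1,3\}$ holds a {\it tag} $T_j$ and a {\it seed} $W_j$. These four random variables are independent. Write $T=(T_1,T_3)$ and $W=(W_1,W_3)$.

In the first phase, node $j$ sends a function of $(T_j,W_j)$ and node $k\in\{2,4\}$ receives $Y_k'$. Node 2 then computes a string $F$ of $b$ bits from $(T,Y_2')$. In the second phase, node $j$ sends a function of $(W_j,F)$ and node $k$ receives $Y_k''$. If node $j$ has expected energy $\ell+\varepsilon_j$, define the {\it surplus} at node $k$ as
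\[
s_k=I(T;Y_k')+I(W;Y_k',Y_k''|T)-\ell\log N_k-\frac{|g_{1k}|^2\varepsilon_1+|g_{3k}|^2\varepsilon_3}{N_k}.
\]

\begin{lemma}\label{lem:trade}
Suppose that the $\fw$ direction is not very strong. Then $\Cf>\Cn$ in each of these cases:
\begin{itemize}
\item[(i)] $N_2<N_4$, and some block with constant tags has $s_2>b\log2$;
\item[(ii)] the channel is symmetric, and some block has $s_2+s_4>2b\log2$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
In case (ii), the channel is invariant under $1\leftrightarrow3$, $2\leftrightarrow4$, up to phase rotations of inputs and outputs. Join the block to an independent mirror copy, in which node 4 computes the bits. For the joined block, each of the two mutual informations is the same at both receivers, and the surplus is $s=s_2+s_4$. In case (i), put $s=s_2$.

Fix a large $\mu$. Append $\mu$ i.i.d.\ $\CN(0,1)$ inputs to the first phase of each node, as part of its tag. Append $\mu$ i.i.d.\ $\CN(0,1-\varepsilon_j/\mu)$ inputs to the second phase of node $j$, as part of its seed. The average power is now $1$.

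Take $\nu\to\infty$ copies of this padded block. Each node sends one message through a random codebook of tags and another through a random codebook of seeds. Transmission has three periods.
\begin{enumerate}
\item All first phases are sent, and nodes 2 and 4 decode both tag codewords.
\item For $\nu\mu$ channel uses, the $\fw$ direction runs an ordinary code of sum-rate near $C_\fw$, while the feedback bits are delivered.
\item All second phases are sent, and nodes 2 and 4 decode both seed codewords.
\end{enumerate}
In each period the $\bw$ direction runs an ordinary random code of sum-rate near $C_\bw$, with both rates positive and both messages decoded by nodes 1 and 3. For large $\mu$, the feedback bits fit in place of message bits in the second period. This costs $b\log2$ per copy in case (i), and $2b\log2$ in case (ii).

Up to the first error, and averaged over the codebooks, each of the two $\fw$ decoding stages is a memoryless compound MAC. For independent inputs $A_1,A_3$ and outputs $O_2,O_4$, such a channel supports the sum-rate \cite{Ahlswede}
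\[
\min\Big\{\min_kI(A_1,A_3;O_k),\ \min_kI(A_1;O_k|A_3)+\min_kI(A_3;O_k|A_1)\Big\}.
\]
In each stage the first entry is $\mu\log N_2+O(1)$. By strong interference, the second is $\mu\log[(1+\SNR_{12})(1+\SNR_{34})]+O(1)$. The interference is not very strong, so the first entry is smaller for large $\mu$. It is attained at $k=2$.

Add the two stages and the second period, and expand $\mu\log(N_2-(|g_{12}|^2\varepsilon_1+|g_{32}|^2\varepsilon_3)/\mu)$. The $\fw$ direction carries $s-O(1/\mu)$ more nats per copy than a code of rate $C_\fw=\log N_2$. This exceeds the cost of the feedback.

Finally, reduce the padding power by an arbitrarily small amount, and let a node fall silent if it would exceed its energy budget. By the law of large numbers this happens with vanishing probability.
\end{IEEEproof}

To evaluate the surplus, let $\Gamma_k$ denote the i.i.d.\ $\CN(0,N_k)$ law of the appropriate length, and put
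\[
c=\sum_{i=1}^\ell E[X_{1,i}X_{3,i}^*],\qquad \Delta_k=D(P_{Y_k'}\|\Gamma_k)+E\,D(P_{Y_k''|T,Y_k'}\|\Gamma_k).
\]
The two mutual informations in $s_k$ add up to $h(Y_k')+h(Y_k''|T,Y_k')-h(Y_k',Y_k''|T,W)$. The first two of these entropies add up to $\ell\log\pi N_k+E\|(Y_k',Y_k'')\|^2/N_k-\Delta_k$. The third equals $\ell\log\pi e$ at node 2, which knows $F$. At node 4 it is larger by at most $b\log2$. Expanding the received energy gives
\begin{equation}
s_2=\frac{2\re(g_{12}g_{32}^*c)}{N_2}-\Delta_2,\qquad
s_4\ge\frac{2\re(g_{14}g_{34}^*c)}{N_4}-\Delta_4-b\log2.\label{surplus}
\end{equation}

\subsection{Unequal received powers}

\begin{theorem}\label{thm:generic}
Suppose that both directions are strong, $N_2\ne N_4$ and $N_1\ne N_3$. Then $\Cf=\Cn$ if and only if both directions are very strong.
\end{theorem}
\begin{IEEEproof}
One implication is Lemma \ref{lem:cut}. For the other, relabel the nodes so that the $\fw$ direction is not very strong and $N_2<N_4$. Rotate the inputs so that $g_{12},g_{32}>0$. Choose $\rho_1,\rho_3\in(0,1)$ with $\rho_1g_{12}^2=\rho_3g_{32}^2$.

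The seed of node $j$ consists of two independent standard Gaussian vectors $U_j,U_j'\in\mathbb C^L$. It sends $U_j$ in the first phase. Node 2 returns the single bit $F=1\{\|Y_2'\|^2<LN_2\}$. If $F=0$, node $j$ sends $U_j'$ in the second phase. If $F=1$, the two nodes send
\[
\rho_1U_1+\sqrt{1-\rho_1^2}\,U_1'\qquad\text{and}\qquad-\rho_3U_3+\sqrt{1-\rho_3^2}\,U_3'.
\]
Under either rule, applied unconditionally, $Y_2''$ has law $\Gamma_2$ and is independent of $Y_2'$. Since $F$ is a function of $Y_2'$, we get $\Delta_2=0$. Gaussian conditioning gives $E[U_{1,i}U_{3,i}^*|Y_2']=g_{12}g_{32}(|Y_{2,i}'|^2/N_2-1)/N_2$. Therefore
\[
c=\frac{\rho_1\rho_3g_{12}g_{32}}{N_2}\,E\big(L-\|Y_2'\|^2/N_2\big)^+,
\]
which grows like $\sqrt L$ by the central limit theorem. So $s_2\to\infty$ while $b=1$, and Lemma \ref{lem:trade}(i) applies.
\end{IEEEproof}

\subsection{Symmetric channels: $\SNR\le\INR<\SNR(1+\SNR)$}

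Now both receivers limit the sum-rate. When $\INR>\SNR$, the preceding block correlates the two phases at node 4. This loses an amount of order $L$, which overwhelms the gain. We need a way to inform node 2 that reveals almost nothing to node 4. Rotate phases so that
\[
g_{12}=\sqrt{\SNR},\qquad g_{32}=g_{14}=\sqrt{\INR},\qquad g_{34}=\sqrt{\SNR}\,e^{\mathrm i\phi}.
\]
Then $\chi_\fw>0$ means $1+\cos\phi>0$.

\begin{lemma}\label{lem:add}
Let $\SNR\ge(1+\sqrt5)/2$ and $\SNR<\INR<\SNR(1+\SNR)$, and let $p$ be an odd prime. There are finite-energy rules, indexed by $\tau\to\infty$, by which node $j\in\{1,3\}$ sends $u_j\in\mathbb F_p$ using private randomness and a tag $T_j$ independent of $u_j$. They have the following properties, where $O_k$ consists of $T$ and the outputs of node $k$.
\begin{itemize}
\item[(i)] There is a reference law $P^\circ$ under which the outputs of node $k$ have law $\Gamma_k$. Given $(u_1,u_3)$, the density $\Lambda_k^{u_1,u_3}$ of $O_k$ with respect to $P^\circ$ is at most $4^p$.
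\item[(ii)] There is an $\mathbb F_p$-valued function $\hat u$ of $O_2$, asymptotically uniform under $P^\circ$, such that in $P^\circ$-probability
\[
\Lambda_2^{u_1,u_3}-p\cdot1\{\hat u=u_1+u_3\}\to0,\qquad\Lambda_4^{u_1,u_3}\to1.
\]
\item[(iii)] The input for $-u_j$ has the law of the negative of the input for $u_j$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
{\it Exponents.} Put $Q_k(x,y)=|x|^2+|y|^2+|g_{1k}x+g_{3k}y|^2$ and
\[
r=\sqrt{\frac{\SNR\,\INR}{(1+\SNR)(1+\INR)}}\ge\frac{\sqrt5-1}2,\qquad \gamma=\frac{1+\INR}{1+\SNR}>1,\qquad t=\max(1,r\gamma).
\]
Let $x=(1+\SNR)^{-1/2}$, $y=(1+\INR)^{-1/2}$ and $y'=\pm tye^{-\mathrm i\phi}$, with the sign chosen so that $\re y'\ge0$. For $z\in\{y,y'\}$,
\begin{equation}
Q_2(x,0)\ge1,\qquad Q_2(0,z)\ge1,\qquad Q_2(x,z)\ge1.\label{big}
\end{equation}
On the other hand, each of
\begin{equation}
Q_2(x,-y)=2-2r,\qquad Q_4(0,y)=1/\gamma,\qquad\min_\pm Q_4(x,\pm y')=\gamma+t^2/\gamma-2rt\label{small}
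\end{equation}
is less than $1$. Only the last needs checking. If $r\gamma\ge1$, it equals $N/(1+\SNR)^2$, which is less than $1$ exactly when the interference is not very strong. If $r\gamma<1$, it equals $\gamma+1/\gamma-2r<1/r-r\le1$. Fix $\theta<1$ larger than the three numbers in \eqref{small}, and use $n=\lceil e^{\theta\tau^2}\rceil$ symbols.

{\it Labels.} Under $P^\circ$ the inputs are i.i.d.\ $\CN(0,1)$. Let $\mathcal A_1$ be the unit disc centered at $\tau x$. Let $\mathcal A_3$ be the union of the unit discs centered at $\tau y$ and $\tau y'$. For large $\tau$, $\mathcal A_j$ and $-\mathcal A_j$ are disjoint. Give an input symbol $X_j$ the label $\sigma_j=\pm1$ if $X_j\in\pm\mathcal A_j$, and $\sigma_j=0$ otherwise. The tag $T_j$ is the input sequence with every symbol of label $-1$ negated. Given the tags, the nonzero labels are independent fair signs at known positions. Let $\Sigma_j$ be the sum of node $j$'s labels modulo $p$.

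We use two Gaussian estimates. First, a unit disc centered at $\tau z$ has probability $e^{-\tau^2|z|^2+O(\tau)}$. Second, consider two unit-variance complex Gaussian densities whose means are $2d$ apart. The integral of their minimum is $e^{-d^2+O(1+d)}$, and the error probability of the likelihood test between them is half of this.

{\it Node 2 learns the sum.} Node 2 estimates each label pair by maximum likelihood given $T$. Its estimate of $\sigma_1+\sigma_3$ is wrong only if it flips one label, or flips two equal labels. By \eqref{big}, this has probability at most $e^{-\tau^2+O(\tau)}$ per symbol. Let $\hat u$ be the sum of all the estimates modulo $p$. Since $\theta<1$, we have $P^\circ(\hat u\ne\Sigma_1+\Sigma_3)\to0$.

{\it Nothing else is learned.} Let $\zeta=e^{2\pi\mathrm i/p}$ and $(v_1,v_3)\in\mathbb F_p^2$. Suppose that $\zeta^{v_1\sigma_1+v_3\sigma_3}$ takes different values on two label pairs, whose posterior probabilities at node $k$ are $\xi$ and $\xi'$. Its posterior mean then has modulus at most $1-(2-2\cos(\pi/p))\min(\xi,\xi')$. Consider the three cases
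\[
\pm(1,-1)\text{ at node 2},\qquad \pm(0,1)\text{ at node 4},\qquad \pm(1,\varsigma)\text{ at node 4},
\]
where $\varsigma$ is the minimizing sign in \eqref{small}. In each case, the two Gaussian estimates give $E\min(\xi,\xi')\ge e^{-\tau^2Q-O(\tau)}$, where $Q<\theta$ is the corresponding number in \eqref{small}. The symbols are independent, so for a constant $c_p>0$,
\[
E\big|E[\zeta^{v_1\Sigma_1+v_3\Sigma_3}|O_k]\big|\le\big(1-c_pe^{-\tau^2Q-O(\tau)}\big)^n\to0.
\]
At node 2 this applies whenever $v_1\ne v_3$. At node 4 it applies whenever $(v_1,v_3)\ne(0,0)$: use the second case if $v_3\ne0$, and the third otherwise. Fourier inversion now gives, in probability,
\begin{equation}
\begin{aligned}
p^2P^\circ(\Sigma_1=u_1,\Sigma_3=u_3|O_2)-p\cdot1\{\hat u=u_1+u_3\}&\to0,\\
p^2P^\circ(\Sigma_1=u_1,\Sigma_3=u_3|O_4)&\to1.
\end{aligned}\label{fourier}
\end{equation}

{\it The rule.} To send $u_j$, node $j$ draws $T_j$ from $P^\circ$, and then draws its labels from $P^\circ(\cdot\,|T_j,\Sigma_j=u_j)$. If it has fewer than $p$ nonzero labels, it omits the condition on $\Sigma_j$. Otherwise $P^\circ(\Sigma_j=u_j|T_j)\ge2^{-p}$, since a sum of $p$ signs takes every value modulo $p$. This proves (i).

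Because $x^2,y^2<\theta$, the number of nonzero labels of each node tends to infinity in probability. So $P^\circ(\Sigma_j=u_j|T_j)\to1/p$, and $\hat u$ is asymptotically uniform. When both nodes have at least $p$ nonzero labels,
\[
\Lambda_k^{u_1,u_3}=\frac{P^\circ(\Sigma_1=u_1,\Sigma_3=u_3|O_k)}{P^\circ(\Sigma_1=u_1|T_1)\,P^\circ(\Sigma_3=u_3|T_3)}.
\]
Thus \eqref{fourier} gives (ii). Negating an input sequence preserves $P^\circ$ and negates its labels, which gives (iii).
\end{IEEEproof}

\begin{theorem}\label{thm:sym}
Consider a symmetric channel with $\SNR\le\INR<\SNR(1+\SNR)$. Suppose that $\SNR\ge(1+\sqrt5)/2$ or that $\INR=\SNR$. If $\chi>0$, then $\Cf>\Cn=2\log N$. If both $\chi_\fw$ and $\chi_\bw$ are positive, all four rates can exceed $\frac12\log N$ simultaneously.
\end{theorem}
\begin{IEEEproof}
Assume without loss of generality that $\chi_\fw>0$, and write $\Gamma=\Gamma_2=\Gamma_4$. By \eqref{surplus} and Lemma \ref{lem:trade}(ii), it suffices to find a block with
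\begin{equation}
J(c):=\frac{2\sqrt{\SNR\,\INR}}{N}\re\big[(1+e^{-\mathrm i\phi})c\big]>\Delta_2+\Delta_4+3b\log2.\label{goal}
\end{equation}

If $\INR=\SNR$, use the block of Theorem \ref{thm:generic}, with $\rho_1=\rho_3$. Under either rule, applied unconditionally, $(Y_4',Y_4'')$ has law $\Gamma$. Its actual law is therefore at most $2\Gamma$, and $\Delta_4\le\log2$. Since $\Delta_2=0$ and $c\to+\infty$, \eqref{goal} holds for large $L$.

Now let $\INR>\SNR$. We fix the parameters in the order $L,\beta,p,m,\tau$.

{\it 1) Selection.} In one {\it group}, node $j$ holds independent standard Gaussian vectors $U_j,U_j'\in\mathbb C^L$. In the second phase it sends $U_j$ if the group's feedback bit is $1$, and $U_j'$ otherwise. The vector
\[
A=\sqrt{\INR}\,\re U_1-\sqrt{\SNR}\,\re U_3
\]
is independent of $\tilde Y=g_{12}U_1+g_{32}U_3+Z_2^L$. Put $v=\SNR+\INR$, and call $1\{\|A\|^2<Lv/2\}$ the {\it ideal bit}. By Gaussian conditioning, a group that uses the ideal bit contributes
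\[
c_L=\frac{\sqrt{\SNR\,\INR}}{v^2}\,E\big(Lv/2-\|A\|^2\big)^+
\]
to $c$. This grows like $\sqrt L$, so we may fix $L$ with $J(c_L)>10$. A bit that differs from the ideal bit with probability $\epsilon$ changes the contribution by $O(\sqrt{L\epsilon})$, by the Cauchy--Schwarz inequality.

{\it 2) Quantization.} Let $d_1$ and $d_3$ be the integer vectors nearest to $\sqrt{\INR}\,\re U_1/\beta$ and $-\sqrt{\SNR}\,\re U_3/\beta$. Let $d=d_1+d_3 \bmod p$.

Given $\tilde Y$, the two numbers rounded in any one coordinate are jointly Gaussian. Their mean has the form $(z,-z)$, and their covariance is $\beta^{-2}$ times a fixed nonsingular matrix. Subtracting $(\lfloor z\rfloor,-\lfloor z\rfloor)$ does not change $d$. So the conditional law of $d$ has divergence $O(L\beta^2)$ from its conditional law at $\tilde Y=0$, uniformly in $\tilde Y$ and $p$. For small $\beta$ it follows that
\begin{equation}
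I(d;\tilde Y)\le1.\label{leak}
\end{equation}
Taking $\beta$ small and then $p$ large, we can also compute the ideal bit from $d$ with arbitrarily small error probability.

{\it 3) Compression.} The block consists of $m$ independent groups, so $b=m$. Let $\mathbf d_j,\mathbf d\in\mathbb F_p^{mL}$ collect their vectors. By the linear source coding theorem used in \cite{KM}, there are matrices $\mathbf G\in\mathbb F_p^{w\times mL}$ with $w\log p\le m(H(d)+1)$ such that $\mathbf d$ can be recovered from $\mathbf u=\mathbf G\mathbf d$ with error probability tending to zero as $m\to\infty$. For large $m$, Fano's inequality then gives
\begin{equation}
w\log p-H(\mathbf u)\le2m.\label{km}
\end{equation}
Let $F(\mathbf u)$ be the $m$ bits computed from the recovered vector.

In the first phase, node $j$ sends $\mathbf u_j=\mathbf G\mathbf d_j$ by $w$ independent uses of Lemma \ref{lem:add}. Node 2 forms its estimate $\hat{\mathbf u}$ of $\mathbf u=\mathbf u_1+\mathbf u_3$ and returns $F(\hat{\mathbf u})$. By parts (i) and (ii) of the lemma, $\hat{\mathbf u}=\mathbf u$ with probability tending to $1$ as $\tau\to\infty$. The vectors $\mathbf u_j$ and $-\mathbf u_j$ have the same law. So by part (iii), the two independent first-phase inputs have mean zero and contribute nothing to $c$. We can therefore choose $\beta,p,m$ so that \eqref{leak} and \eqref{km} hold and $J(c)\ge8m$ for all large $\tau$.

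{\it 4) Divergences.} Let $O_k$, $P^\circ$ and $\Lambda_k$ now refer to all $w$ uses. By the chain rule and data processing,
\[
\Delta_k\le D(P_{O_k,Y_k''}\|P^\circ\times\Gamma).
\]
For a fixed $f\in\{0,1\}^m$, let $Y_k''(f)$ be the output when $f$ is used unconditionally. It has law $\Gamma$, and it is independent of $O_k$ given $(\mathbf u_1,\mathbf u_3)$. The density of $(O_k,Y_k''(f))$ with respect to $P^\circ\times\Gamma$ is thus
\[
\Phi_k^f=\sum_{\mathbf u_1,\mathbf u_3}\Lambda_k^{\mathbf u_1,\mathbf u_3}\,P(\mathbf u_1,\mathbf u_3|Y_k''(f))\le4^{pw}.
\]
This bound does not depend on $\tau$, so we may take limits in the divergences by bounded convergence.

At node 4 the actual density is at most $\sum_f\Phi_4^f$, which tends to $2^m$ in probability. Hence $\Delta_4\le m\log2+o(1)$.

At node 2 the actual density is $\Phi_2^{F(\hat{\mathbf u})}$. By Lemma \ref{lem:add}(ii), we may replace $\Lambda_2$ in it by $p^w1\{\hat{\mathbf u}=\mathbf u_1+\mathbf u_3\}$, with $\hat{\mathbf u}$ asymptotically uniform under $P^\circ$. So the divergence tends to
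\[
w\log p-H(\mathbf u)+E\,D\big(P_{Y_2''(F(\mathbf u))|\mathbf u}\|\Gamma\big).
\]
Conditioning on $\mathbf d$ instead of $\mathbf u$ can only increase the last term. Given $\mathbf d$, the groups are independent, and the output of each has law $\Gamma$ or $P_{\tilde Y|d}$. The last term is therefore at most $mI(d;\tilde Y)\le m$. With \eqref{km}, this gives $\Delta_2\le3m+o(1)$.

The right side of \eqref{goal} is now at most $(3+4\log2)m+o(1)$, which is less than $8m$. This proves $\Cf>\Cn$.

{\it 5) All four rates.} The scheme raises the $\fw$ sum-rate by more than it lowers the $\bw$ sum-rate. If also $\chi_\bw>0$, a second scheme does the reverse. Time-share them so that their two losses are equal. Both sum-rates then exceed $\log N$. Time-sharing with the mirror image equalizes the two users in each direction.
\end{IEEEproof}

\subsection{Symmetric channels: $\INR\ge18\,\SNR$}

\begin{theorem}\label{thm:main}
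For a symmetric two-way Gaussian IC with $\INR\ge18\,\SNR$, we have $\Cf=\Cn$ if and only if
\[
\INR\ge\SNR(1+\SNR)\qquad\text{or}\qquad\chi_\fw=\chi_\bw=0.
\]
In these cases $\Cf=\min\{4\log(1+\SNR),\ 2\log(1+\SNR+\INR)\}$.
\end{theorem}
\begin{IEEEproof}
Lemma \ref{lem:cut} covers very strong interference. Otherwise $\Cn=2\log N$, and $18\,\SNR\le\INR<\SNR(1+\SNR)$ forces $\SNR>17$. If $\chi=0$, Theorem \ref{thm:outer} and \eqref{chi} give $\Cf\le2\log N$. If $\chi>0$, Theorem \ref{thm:sym} gives $\Cf>2\log N$.
\end{IEEEproof}

For example, take $\SNR=100$ and $\INR=2000$. If all gains are positive, every user can exceed $\frac12\log2101$ at once. Now reverse the signs of $g_{34}$ and $g_{43}$. The non-adaptive capacity region does not change, but the fully adaptive symmetric capacity becomes exactly $\frac12\log2101$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|}
\hline
{\bf Interference} & {\bf Further conditions} & {\bf Gap}\\\hline
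Very strong in both directions & none & zero\\\hline
Strong in both, not very strong in at least one & $N_2\ne N_4$ and $N_1\ne N_3$ & positive\\\hline
 & $\chi>0$, and $\SNR\ge(1+\sqrt5)/2$ or $\INR=\SNR$ & positive\\\cline{2-3}
Symmetric, strong but not very strong & $\chi>0$, $\SNR<(1+\sqrt5)/2$ and $\INR>\SNR$ & open\\\cline{2-3}
 & $\chi=0$ and $\INR\ge18\,\SNR$ & zero\\\cline{2-3}
 & $\chi=0$ and $\INR<18\,\SNR$ & open\\\hline
\end{tabular}
\caption{The gap between the fully adaptive and non-adaptive sum capacities.}
\label{table}
\end{table}

\section{Conclusion}

For almost all two-way Gaussian ICs with strong interference, adaptation leaves the sum capacity unchanged only when the interference is very strong. Symmetric channels with orthogonal matrices and $\INR\ge18\,\SNR$ are an exception: there, two one-way codes are exactly sum-rate optimal among all fully adaptive codes. Among symmetric channels with $\INR\ge18\,\SNR$ there is no other exception. We do not claim that the constants $18$, $130$ and $(1+\sqrt5)/2$ are the best possible. The size of the positive gaps remains to be determined, as do the open rows of Table \ref{table}, asymmetric channels with equal received powers, and weak interference.

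\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``Two-way communication channels,'' in {\it Proc. 4th Berkeley Symp. Math. Statist. Probab.}, 1961.
\bibitem{Han} T. S. Han, ``A general coding scheme for the two-way channel,'' {\it IEEE Trans. Inf. Theory}, vol. 30, 1984.
\bibitem{CD1} Z. Cheng and N. Devroye, ``On constant gaps for the two-way Gaussian interference channel,'' arXiv:1210.1892, 2012.
\bibitem{CD2} Z. Cheng and N. Devroye, ``Two-way networks: when adaptation is useless,'' {\it IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{SWT} C. Suh, I.-H. Wang, and D. Tse, ``Two-way interference channels,'' in {\it Proc. IEEE ISIT}, 2012.
\bibitem{SCT} C. Suh, J. Cho, and D. Tse, ``Two-way interference channel capacity: how to have the cake and eat it too,'' {\it IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{SAL} L. Song, F. Alajaji, and T. Linder, ``Adaptation is useless for two discrete additive-noise two-way channels,'' arXiv:1606.01985, 2016.
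\bibitem{Ozarow} L. H. Ozarow, ``The capacity of the white Gaussian multiple access channel with feedback,'' {\it IEEE Trans. Inf. Theory}, vol. 30, 1984.
\bibitem{LW} A. Lapidoth and M. A. Wigger, ``On the Gaussian MAC with imperfect feedback,'' arXiv:0902.0947, 2009.
\bibitem{SS} D. Shaviv and Y. Steinberg, ``On the multiple-access channel with common rate-limited feedback,'' {\it IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{ST} C. Suh and D. Tse, ``Feedback capacity of the Gaussian interference channel to within 2 bits,'' {\it IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{VSA} A. Vahid, C. Suh, and A. S. Avestimehr, ``Interference channels with rate-limited feedback,'' {\it IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{Sato} H. Sato, ``The capacity of the Gaussian interference channel under strong interference,'' {\it IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{HK} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' {\it IEEE Trans. Inf. Theory}, vol. 27, 1981.
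\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' {\it IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{LO} J. Liu and A. \"Ozg\"ur, ``Capacity upper bounds for the relay channel via reverse hypercontractivity,'' {\it IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{BWO} Y. Bai, X. Wu, and A. \"Ozg\"ur, ``Information constrained optimal transport: from Talagrand, to Marton, to Cover,'' {\it IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{GN} A. Gohari and C. Nair, ``Outer bounds for multiuser settings: the auxiliary receiver approach,'' {\it IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{NEL} P. Noorzad, M. Effros, and M. Langberg, ``The unbounded benefit of encoder cooperation for the $k$-user MAC,'' arXiv:1601.06113, 2016.
\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' {\it IEEE Trans. Inf. Theory}, vol. 25, 1979.
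\bibitem{VKT} S. Vatedka, N. Kashyap, and A. Thangaraj, ``Secure compute-and-forward in a bidirectional relay,'' {\it IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' {\it IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{Talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' {\it Geom. Funct. Anal.}, vol. 6, 1996.
\bibitem{Gebelein} H. Gebelein, ``Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung,'' {\it Z. Angew. Math. Mech.}, vol. 21, 1941.
\bibitem{Ahlswede} R. Ahlswede, ``The capacity region of a channel with two senders and two receivers,'' {\it Ann. Probab.}, vol. 2, 1974.
\end{thebibliography}

\end{document}
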